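\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RH}{\mathcal{R}_{H}}
\newcommand{\RG}{\mathcal{R}_{G}}
\newcommand{\RM}{\mathcal{R}_{M}}
\newcommand{\diam}{\operatorname{diam}}

\title{\bfseries A Gaussian model for the minimax rates of bounded-signal regression with infinite-variance noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare heavy-tailed regression with a Gaussian model, for an arbitrary class of regression functions bounded by one and an arbitrary target with values in a compact set. The design density is bounded above and below. The noise is conditionally centered, may depend on the covariate, and has tails at most $(\sigma/u)^{\alpha}$, where $1<\alpha<2$ and $\sigma\ge 9$. The Gaussian model is a sequence of white noise observations whose bias decreases and whose variance increases geometrically. Under Hilbert-norm loss, the two minimax risks agree up to constant factors in the risk and the sample size. Under any other metric loss, they agree up to logarithmic factors and a remainder of order $1/n$ times the diameter. No convexity, smoothness or linearity is needed. For finite-variance noise, the same statements hold with the ordinary white noise model. As applications we derive sharp rates in matrix completion and in a varying index coefficient model. For the squared Frobenius norm of a bounded matrix, the rate contains an exact fractional power of a logarithm.
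\end{abstract}

\section{\textbf{Introduction}}
Most minimax rates in regression were first found for Gaussian noise, and a large literature asks what remains of them under a low moment condition. For the mean of a real variable with a finite moment of order $\alpha\in(1,2]$, the optimal rate is $n^{-(\alpha-1)/\alpha}$; see Bubeck et al.\ (2013)\cite{BCL} and Devroye et al.\ (2016)\cite{DLLO}. Sun et al.\ (2020)\cite{SZF} found the same exponent in linear regression. Fan et al.\ (2021)\cite{FWZ} showed that truncating the response restores the light-tailed rates in trace regression when slightly more than two moments exist. Li et al.\ (2021)\cite{LTZ} analyzed that estimator for $\alpha<2$. For the completion of a rank-$r$ matrix of dimension $d$, they obtained the rate $\sqrt r\,(d\log d/n)^{(\alpha-1)/\alpha}$ and suggested that it is sharp. They noted the same transition in other matrix models, and they weakened the moment conditions for a varying index coefficient model by truncating products instead of their factors. Wang and Fan (2022)\cite{WF} and Liu and Weng (2024)\cite{LW} sharpened the finite-variance theory of matrix completion. For linear regression, Tajdini et al.\ (2026)\cite{TLSJ} reduced the infinite-variance problem to the finite-variance one.

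These results treat one model at a time. The more general theories restrict the class, the target or the noise. Donoho and Liu (1991)\cite{DL} and Polyanskiy and Wu (2019)\cite{PWdual} determined the rate for a real linear functional over a convex set of distributions. Li and Neykov (2026)\cite{LN} determined the $L_2$ rate for the regression function over star-shaped classes, under finite variance and a moment condition on the increments of the class. The asymptotic equivalence theory of Brown and Low (1996)\cite{BL} and Grama and Nussbaum (2002)\cite{GN} handles all targets at once, by replacing regression with Gaussian white noise. It needs a known noise law and a smooth regression function, and Brown and Zhang (1998)\cite{BZ} showed that it fails at low smoothness. This leaves the following question.

\emph{Is there one Gaussian model that has the same minimax rates as regression with infinite-variance noise, whatever the structure and the target?}

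We construct such a model under three restrictions: the regression function is bounded, the noise scale is at least a fixed multiple of that bound, and the design density is bounded above and below. The risk is the worst case over noise laws that may depend on the covariate. Truncation at a level $\tau$ has a bias of order $\tau^{1-\alpha}$ and a variance of order $\tau^{2-\alpha}$. Our model keeps these two features, for a geometric sequence of levels, and replaces everything else by independent Gaussian noise. Theorem \ref{thm1} shows that, under Hilbert-norm loss, this changes the minimax risk and the sample size only by constant factors. The statement covers nonconvex classes, nonlinear functionals, testing and model selection. Theorem \ref{thm2} covers all other compact metric losses, up to logarithmic factors and a small remainder. In particular, for a known design the sample size $n$ and the noise scale $\sigma$ act only through $n/\sigma^{\alpha/(\alpha-1)}$, up to these factors. So the phase transition seen in particular models is common to all of them.

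The proofs use the ``less noisy'' order of K\"orner and Marton (1977)\cite{KM} in place of Le Cam's distance. Its tensorization and its relation to the $\chi^2$-divergence are known; see Polyanskiy and Wu (2017)\cite{PWsdpi} and Makur and Polyanskiy (2018)\cite{MP}. Polyanskiy and Wu (2020)\cite{PWperc} used it to derive statistical lower bounds from erasure models. Our Lemmas \ref{lem1} and \ref{lem2} adapt these ideas. The new steps are the two-sided comparison with heavy-tailed noise, and an argument that turns the order into a risk bound for an arbitrary metric (Lemma \ref{lem3}).

Section \ref{sec2} states the comparison theorems. Section \ref{sec3} applies them to the two models studied in \cite{LTZ}, and Section \ref{sec4} concludes. The proofs are in Appendix A.

\subsection*{\textbf{Notation}}
We write $[k]=\{1,\dots,k\}$ and $\psi_\tau(y)=\operatorname{sign}(y)(|y|\wedge\tau)$. For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\max}$ are the Frobenius, operator and entrywise maximum norms. Mutual information is denoted by $I$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2\le\KL\le\chi^2$. For a measure $F$ we write $Fg=\int g\,dF$. Throughout, $\mu$ is a known probability measure on a standard Borel space $\mathcal X$. To observe $g\in L_2(\mu)$ \emph{in white noise with precision $s$} is to observe the process $f\mapsto\int fg\,d\mu+s^{-1/2}W(f)$, where $W$ is the isonormal Gaussian process on $L_2(\mu)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters $\alpha$ and $\kappa$ below, unless stated otherwise.

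\section{\textbf{Comparison of heavy-tailed and Gaussian regression models}}\label{sec2}
We observe $n$ independent copies of $(X,y)$, where
\begin{equation}\label{model}
y=m(X)+\varepsilon
\end{equation}
and $X$ has density $p$ with respect to $\mu$.

\begin{assumption}\label{as1}
The pair $(p,m)$ belongs to a known nonempty set $\mathcal F$. Every pair in $\mathcal F$ satisfies $\kappa^{-1}\le p\le\kappa$ and $|m|\le1$.
\end{assumption}

\begin{assumption}\label{as2}
We have $\E(\varepsilon\mid X)=0$. For known $\alpha\in(1,2]$ and $\sigma\ge9$, almost surely,
$$
\begin{cases}
\PP(|\varepsilon|>u\mid X)\le(\sigma/u)^{\alpha}\ \text{ for all }u>0,&\text{if }\alpha<2,\\
\E(\varepsilon^2\mid X)\le\sigma^2,&\text{if }\alpha=2.
\end{cases}
$$
\end{assumption}

The set $\mathcal F$ is otherwise arbitrary. Any known design is covered by taking $\mu$ to be its law and $p\equiv1$. The target is an arbitrary map $T$ from $\mathcal F$ into a compact metric space $(\mathcal T,\rho)$. The heavy-tailed minimax risk is
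$$
\RH(n,\sigma)=\inf_{\widehat T}\ \sup\ \Big(\E\,\rho\big(\widehat T,T(p,m)\big)^2\Big)^{1/2}.
$$
The supremum is over $\mathcal F$ and over all noise laws that satisfy Assumption \ref{as2}. Estimators take values in $\mathcal T$ and may be randomized.

We now define the Gaussian model of size $n$, where $n>0$ is real. Put
$$
q=\frac{\alpha}{\alpha-1},\qquad t=\frac{n}{\sigma^{q}},\qquad w_j=2^{-j(q-2)}.
$$
For $\alpha<2$, a parameter consists of $(p,m)\in\mathcal F$ and of unknown functions $m_1,m_2,\dots$ that are subject only to
\begin{equation}\label{bias}
\|m_j-m\|_{\infty}\le2^{-j}.
\end{equation}
We observe, in independent white noises,
\begin{equation}\label{gauss}
p\ \text{ with precision } n,\qquad\text{and}\qquad p\,m_j\ \text{ with precision } t\,w_j\quad(j\ge1).
\end{equation}
We call the observation of $pm_j$ the $j$-th channel. For $\alpha=2$ there is only one channel, with $m_1=m$ and $w_1=1$. Let $\RG(n,\sigma)$ be the minimax risk for $T$ in this model, where the supremum is also taken over $(m_j)$. When $p\equiv1$, the first observation in (\ref{gauss}) is uninformative and $\RG$ depends on $t$ alone. If in addition $\alpha=2$, the model is the ordinary white noise model.

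\subsection{\textbf{Hilbert-norm losses}}
\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and that $\mathcal T$ is a compact convex subset of a Hilbert space with the induced metric. There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for every $n\ge1$,
$$
\tfrac12\,\RG(Cn,\sigma)\ \le\ \RH(n,\sigma)\ \le\ 3\,\RG(n/C,\sigma).
$$
\end{theorem}

\begin{remark}
For a known design, Theorem \ref{thm1} gives, for all $\sigma,\sigma'\ge9$,
$$
\RH(n',\sigma')\le6\,\RH(n,\sigma)\qquad\text{whenever}\qquad n'/(\sigma')^{q}\ge C^2\,n/\sigma^{q}.
$$
Thus, up to constants, multiplying the noise scale by $b$ multiplies the required sample size by $b^{q}$. The exponent is the same for every class and every target in the theorem.
\end{remark}

\begin{remark}
If $T$ takes finitely many values, map them to orthonormal vectors. The squared risk is then within a factor two of the minimax error probability. So Theorem \ref{thm1} applies to composite testing, support recovery and rank selection, however small the error probability is. The $\ell_1$ and Hamming distances are squared Hilbert distances, and are covered as well.
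\end{remark}

\begin{remark}
For $\alpha=2$, white noise rates carry over with their logarithmic factors. For example, let $\mu$ be uniform on $N$ points, $p\equiv1$ and $t\asymp N$. Cai and Low (2011)\cite{CL} showed that the Gaussian risk for $\int|m|\,d\mu$ over $|m|\le1$ has order $\log\log N/\log N$. Their estimator uses Hermite polynomials of growing degree. By Theorem \ref{thm1}, the rate is the same when the noise has only two moments.
\end{remark}

\subsection{\textbf{Arbitrary metric losses}}
The next theorem covers the operator, nuclear and maximum norms, among other losses.

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $\mathcal T$ be any compact metric space. There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for all integers $n,L\ge1$,
$$
\begin{aligned}
\RH(Ln,\sigma)&\le6L\,\RG(n/C,\sigma)+\diam(\mathcal T)\sqrt{Cn2^{-L}},\\
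\RG(CLn,\sigma)&\le6L\,\RH(n,\sigma)+\diam(\mathcal T)\sqrt{Cn2^{-L}}.
\end{aligned}
$$
\end{theorem}

With $L=\lceil\log_2(Cn^3)\rceil$, the remainder is at most $\diam(\mathcal T)/n$. No dimension or entropy of $\mathcal F$ or $\mathcal T$ enters either theorem.

\begin{remark}\label{remmom}
For $\alpha<2$, Assumption \ref{as2} admits Student, Pareto and stable noise of index exactly $\alpha$. Let $\RM$ be the minimax risk under the stronger condition $\E(|\varepsilon|^\alpha\mid X)\le\sigma^\alpha$. We show in Appendix A.3 that
$$
\RM(n,\sigma)\le\RH(n,\sigma)\le\RM\big(n,\,C\sigma\log^{1/\alpha}(en)\big)+2\diam(\mathcal T)/n .
$$
Hence all our upper bounds hold under the moment condition. The lower bounds hold under it up to this remainder and a logarithmic change of $\sigma$.
\end{remark}

\begin{remark}
Some lower bound on $\sigma$ is needed. Let $\mu$ be uniform on $2n$ points, $p\equiv1$ and $T=m$, with no constraint beyond $|m|\le1$. As $\sigma\to0$, the Gaussian risk tends to zero, while half of the values of $m$ remain unobserved in (\ref{model}). For noise of scale below $9$, the upper bounds still apply with $\sigma=9$.
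\end{remark}

\section{\textbf{Sharp rates in linear and nonlinear models}}\label{sec3}
In this section $1<\alpha<2$, Assumption \ref{as2} holds, the design is known, and $t=n/\sigma^q$. By Theorem \ref{thm1}, each result reduces to a Gaussian calculation.

\subsection{\textbf{Matrix completion model}}
Let $X$ be uniform on $[d_1]\times[d_2]$, and put $N=d_1d_2$ and $d=d_1\vee d_2$. Let $m(a,b)=\sqrt N\,\Theta_{ab}$ with $\|\Theta\|_{\max}\le N^{-1/2}$, so that $\|m\|_{L_2(\mu)}=\|\Theta\|_F$.

\begin{theorem}\label{thm3}
(a) Let $1\le r\le d_1\wedge d_2$. For estimating $\Theta$ in the Frobenius norm, over all such matrices of rank at most $r$,
$$
\RH(n,\sigma)\asymp\min\Big\{1,\ \sigma\Big(\frac{rd}{n}\Big)^{\frac{\alpha-1}{\alpha}}\Big\}.
$$
(b) Let $\sqrt N\le t\le N$, and let $N$ exceed a constant depending on $\alpha$. For estimating $\|\Theta\|_F^2$, over all such matrices with no rank constraint,
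$$
\RH(n,\sigma)\asymp\Big(\frac{N}{t^2}\Big)^{\frac{\alpha-1}{\alpha}}\Big(\log\frac{et^2}{N}\Big)^{\frac1\alpha}.
$$
\end{theorem}

\begin{remark}
Part (a) is a simple illustration and can also be proved directly. The noise condition of Li et al.\ (2021)\cite{LTZ} bounds every conditional $\alpha$-th moment by $e^2M_\alpha^{1/\log d}$, in their notation. So, after rescaling by their spikiness bound, the upper bound in (a) applies to their model. It is smaller than their bound by the factor $r^{1/\alpha-1/2}$ and a logarithm. Their rate is therefore not minimax when the rank grows.
\end{remark}

\begin{remark}\label{remsingle}
Part (b) shows that several channels are needed in (\ref{gauss}). An estimator based on one fixed channel has risk at least of order $(N/t^2)^{(\alpha-1)/2}$, which is worse by a power of $t^2/N$ (Appendix A.4). The optimal estimator multiplies channels $j$ and $k$ subject to a bound on $j+k$. This limits the product of two truncation levels, in the spirit of the truncation of products in \cite{LTZ}.
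\end{remark}

\subsection{\textbf{Varying index coefficient model}}
Let the covariate be $(X,Z)$, where $X\sim N(0,I_{d_1})$ and $Z$ is independent of $X$ and uniform on $\{-1,1\}^{d_2}$. Let
$$
m(X,Z)=\sum_{k=1}^{d_2}z_k\,f_k(\langle X,\theta_k\rangle).
$$
Each $\theta_k$ is a unit vector with at most $s$ nonzero entries. The links are unknown Lipschitz functions with $|f_k|\le1/d_2$ and $\E f_k'(\langle X,\theta_k\rangle)\ge1/(2d_2)$.

\begin{theorem}\label{thm4}
Let $2\le s\le d_1/2$. For estimating $(\theta_1,\dots,\theta_{d_2})$ in the Frobenius norm,
$$
\RH(n,\sigma)\asymp\min\Big\{1,\ \sigma\Big(\frac{s\log(ed_1/s)}{n}\Big)^{\frac{\alpha-1}{\alpha}}\Big\},
$$
where the constants depend on $\alpha$ and $d_2$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{LTZ} allows heavy-tailed covariates and a growing $d_2$, and needs four moments of the response. Theorem \ref{thm4} treats a complementary case, with light-tailed covariates and a response that may have no variance.
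\end{remark}

\section{\textbf{Concluding remarks}}\label{sec4}
Under Assumptions \ref{as1} and \ref{as2}, the biases and variances of the truncated responses determine the minimax risk. This holds up to constants for Hilbert-norm losses, and up to logarithms and a small remainder for other metrics. The estimators in Theorems \ref{thm1} and \ref{thm2} come from a minimax theorem. They depend on $\alpha$ and $\sigma$, and we do not claim that they can be computed efficiently. The lower bounds use noise that depends on the covariate, so faster rates may be possible when the noise is independent of it. We do not know whether the logarithms in Theorem \ref{thm2} are necessary. Noise much smaller than the signal requires a different comparison model.

\section*{\textbf{Appendix A. Proofs}}

\subsection*{A.1. Comparison of experiments}
In this subsection the parameter $\omega$ ranges over a finite set $\Omega$. A subscript $\pi$ denotes the average under a prior $\pi$, as in $P_\pi=\sum_\omega\pi(\omega)P_\omega$.

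Let $\mathcal E$ and $\mathcal E'$ be experiments indexed by $\Omega$, with observations $Z$ and $Z'$. We say that $\mathcal E$ is \emph{less noisy} than $\mathcal E'$, and write $\mathcal E\succeq\mathcal E'$, if
$$
I(V;Z)\ge I(V;Z')
$$
for every joint law of $(V,\omega)$. Here the observations are independent of $V$ given $\omega$. Both sides are at most $\log|\Omega|$.

We use two kinds of experiment. In $\mathrm{Poi}(\lambda,P)$ we observe a Poisson$(\lambda)$ number of independent draws from $P_\omega$. In $\mathrm{Gau}(v)$ we observe a vector $v_\omega$ of a Hilbert space in standard Gaussian noise. By sufficiency, we may take this space to be the finite-dimensional span of the $v_\omega$.

\begin{lemma}\label{lem1}
If $\lambda\,\KL(P_\pi\|P_{\pi'})\ge\frac12\|v_\pi-v_{\pi'}\|^2$ for all priors $\pi,\pi'$, then $\mathrm{Poi}(\lambda,P)\succeq\mathrm{Gau}(v)$. If the reverse inequality holds for all $\pi,\pi'$, then $\mathrm{Gau}(v)\succeq\mathrm{Poi}(\lambda,P)$.
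\end{lemma}

\begin{proof}
By sufficiency, the two experiments are equivalent to $k$ independent repetitions of $\mathrm{Poi}(\lambda/k,P)$ and $\mathrm{Gau}(v/\sqrt k)$. Denote the repetitions by $Z_i$ and $Z_i'$. All $O(\cdot)$ terms below are uniform in the prior.

The block $Z_i$ contains two or more draws with probability $O(k^{-2})$, and its size is independent of $\omega$. If $U$ is a single draw from $P_\omega$, it follows that
$$
I(\omega;Z_i)=\frac\lambda k\,I(\omega;U)+O(k^{-2}).
$$
For the Gaussian block, under a prior $\pi$,
$$
I(\omega;Z_i')=\frac1{2k}\E\|v_\omega-v_\pi\|^2-\KL\big(\mathcal L(Z_i')\,\big\|\,N(v_\pi/\sqrt k,I)\big).
$$
The last divergence is at most the $\chi^2$-divergence, which equals $\E\exp(\langle v_\omega-v_\pi,v_{\omega'}-v_\pi\rangle/k)-1$ for an independent copy $\omega'$. This is $O(k^{-2})$, because the linear term has mean zero.

Now use $I(V;Z_i)=I(\omega;Z_i)-I(\omega;Z_i\mid V)$, and the same identity for $Z_i'$ and $U$. With $\pi_V$ the law of $\omega$ given $V$, we get
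$$
I(V;Z_i)=\frac\lambda k\,\E\,\KL(P_{\pi_V}\|P_\pi)+O(k^{-2}),\qquad
I(V;Z_i')=\frac1{2k}\E\|v_{\pi_V}-v_\pi\|^2+O(k^{-2}).
$$
Under the first hypothesis, $I(V;Z_i)\ge I(V;Z_i')-O(k^{-2})$ uniformly over the joint laws of $(V,\omega)$. The inequality therefore also holds conditionally on $B_i=(Z_1,\dots,Z_{i-1},Z'_{i+1},\dots,Z'_k)$. By the chain rule and telescoping,
$$
I(V;Z_1,\dots,Z_k)-I(V;Z'_1,\dots,Z'_k)=\sum_{i=1}^k\big[I(V;Z_i\mid B_i)-I(V;Z'_i\mid B_i)\big]\ge-O(k^{-1}).
$$
The left side does not depend on $k$, so it is nonnegative. The second statement is proved in the same way.
\end{proof}

\begin{lemma}\label{lem2}
Let $\mathcal E\succeq\mathcal E'$, and let $T$ take values in a Hilbert space. Under every prior, the Bayes mean squared error for $T$ in $\mathcal E$ is at most that in $\mathcal E'$.
\end{lemma}

\begin{proof}
By summing over coordinates and centering, we may assume that $T$ is real and has mean zero under the prior $\pi$. Let $V$ be a fair sign. Given $V$, let $\omega$ have law $(1+uVT)\pi$, where $u>0$ is small. The law of $Z$ given $V$ has density $1+uV\E_\pi(T\mid Z)$ with respect to the law of $Z$. Hence
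$$
I(V;Z)=\tfrac12u^2\,\E_\pi\big[\E_\pi(T\mid Z)^2\big]+O(u^3),
$$
and likewise for $Z'$. Letting $u\to0$ gives $\E_\pi[\E_\pi(T\mid Z)^2]\ge\E_\pi[\E_\pi(T\mid Z')^2]$. Subtract both sides from $\E_\pi T^2$.
\end{proof}

For a general metric we keep a random approximation $V$ of the target, which is allowed to depend on $\omega$. At each step, either new data explain half of the information that $V$ carries about $\omega$, or $V$ can be replaced by a slightly worse approximation that carries half as much.

\begin{lemma}\label{lem3}
Let $\mathcal E\succeq\mathcal E'$, let $T$ take values in a compact metric space $(\mathcal T,\rho)$, and fix a prior. Suppose that $I(\omega;Z')\le h$, and that an estimator $S(Z')$ satisfies $\E\rho(S(Z'),T)^2\le r^2$. Then some estimator $\widehat T$ based on $L$ independent repetitions of $\mathcal E$ satisfies
$$
\big(\E\rho(\widehat T,T)^2\big)^{1/2}\le(2L+1)r+\diam(\mathcal T)\sqrt{h2^{-L}}.
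$$
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the root mean square. If $S$ is randomized, include its random seed in $Z'$. Let $W_k$ denote the first $k$ repetitions of $\mathcal E$. We construct $V_k\in\mathcal T$, jointly distributed with $(\omega,W_k)$, such that
\begin{equation}\label{ind}
\|\rho(V_k,T)\|_2\le(2k+1)r,\qquad I(\omega;V_k\mid W_k)\le h2^{-k}.
\end{equation}
For $k=0$, take $V_0=S(Z')$.

Given $V_k$, draw fresh observations $Z$ from $\mathcal E$ and $Z'$ from $\mathcal E'$. Given $\omega$, they are independent of each other and of $(V_k,W_k)$. Put $W_{k+1}=(W_k,Z)$. For any $V$ that is independent of $Z$ given $(\omega,W_k)$, the chain rule gives
\begin{equation}\label{chain}
I(\omega;V\mid W_k)=I(V;Z\mid W_k)+I(\omega;V\mid W_{k+1}).
\end{equation}
If $I(V_k;Z\mid W_k)\ge h2^{-k-1}$, then $V_{k+1}=V_k$ satisfies (\ref{ind}), by (\ref{chain}).

Otherwise, apply $\mathcal E\succeq\mathcal E'$ conditionally on $W_k$. This gives $I(V_k;Z'\mid W_k)<h2^{-k-1}$. Draw $V_{k+1}$ from the conditional law of $V_k$ given $(W_k,Z')$, using new independent randomness. The triples $(W_k,Z',V_{k+1})$ and $(W_k,Z',V_k)$ have the same law. Therefore
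$$
\|\rho(V_{k+1},T)\|_2\le\|\rho(V_{k+1},S(Z'))\|_2+r=\|\rho(V_k,S(Z'))\|_2+r\le(2k+3)r.
$$
Given $W_k$, the variables $\omega,Z',V_{k+1}$ form a Markov chain. By (\ref{chain}) and data processing,
$$
I(\omega;V_{k+1}\mid W_{k+1})\le I(\omega;V_{k+1}\mid W_k)\le I(Z';V_{k+1}\mid W_k)=I(Z';V_k\mid W_k)<h2^{-k-1}.
$$
This completes the induction.

Finally, draw $\widehat T$ from the conditional law of $V_L$ given $W_L$. This uses only the data and the prior. Let $Q$ and $\widehat Q$ be the laws of $(\omega,W_L,V_L)$ and $(\omega,W_L,\widehat T)$. Then
$$
H^2(Q,\widehat Q)\le\KL(Q\|\widehat Q)=I(\omega;V_L\mid W_L)\le h2^{-L}.
$$
The triangle inequality, applied to $\rho\sqrt{d\widehat Q}$ and $\rho\sqrt{dQ}$, gives $\|\rho(\widehat T,T)\|_2\le\|\rho(V_L,T)\|_2+\diam(\mathcal T)H(Q,\widehat Q)$.
\end{proof}

\subsection*{A.2. Passing between the two models}
For a parameter of the Gaussian model, put
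$$
v=\Big(p,\ \big(\sigma^{-q/2}\sqrt{w_j}\,p\,m_j\big)_j\Big),
$$
an element of a direct sum of copies of $L_2(\mu)$. The Gaussian model of size $n$ is $\mathrm{Gau}(\sqrt n\,v)$. The weights of the channels are summable and $|m_j|\le2$, so $\|v\|^2\le B$ for a constant $B=B(\alpha,\kappa)$. We will use the identities $(q-1)(\alpha-1)=1$ and $\alpha(q-1)=q$.

Let $\tilde y$ be obtained by rounding $y$ at random to an adjacent integer, so that $\E(\tilde y\mid X,y)=y$. The rounding serves only to make the family of laws dominated.

\begin{lemma}\label{lem4}
To each parameter of the heavy-tailed model one can attach a Gaussian parameter with the same $(p,m)$, in such a way that the laws $P$ of $(X,\tilde y)$ satisfy
$$
\|v_\pi-v_{\pi'}\|^2\le C_1\KL(P_\pi\|P_{\pi'})
$$
for all finitely supported priors $\pi,\pi'$. Here $C_1=C_1(\alpha,\kappa)$.
\end{lemma}

\begin{proof}
First let $\alpha<2$. Since $|\tilde y|\le|\varepsilon|+2$, we have $\PP(|\tilde y|>u\mid X)\le(2\sigma/u)^\alpha$ for all $u>0$. Put
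$$
\tau_0=\Big(\frac{(2\sigma)^\alpha}{\alpha-1}\Big)^{\frac1{\alpha-1}}\asymp\sigma^q,\qquad\tau_j=\tau_02^{j(q-1)},\qquad m_j(X)=\E\big(\psi_{\tau_j}(\tilde y)\mid X\big).
$$
Integrating the tail bound gives
$$
\E\big((|\tilde y|-\tau_j)_+\mid X\big)\le\frac{(2\sigma)^\alpha\tau_j^{1-\alpha}}{\alpha-1}=2^{-j},\qquad
\E\big(\psi_{\tau_j}(\tilde y)^2\mid X\big)\le\frac{2(2\sigma)^\alpha\tau_j^{2-\alpha}}{2-\alpha}\lesssim\tau_j2^{-j}=\frac{\tau_0}{w_j}.
$$
The first bound proves (\ref{bias}).

Put $g_0=1$ and $g_j=\sigma^{-q/2}\sqrt{w_j}\,\psi_{\tau_j}$ for $j\ge1$. For $1\le j\le k$ we have
$$
0\le\psi_{\tau_j}(y)\psi_{\tau_k}(y)\le\psi_{\tau_j}(y)^2+\tau_j(|y|-\tau_j)_+.
$$
Consequently,
$$
0\le\E\big(g_j(\tilde y)g_k(\tilde y)\mid X\big)\lesssim\sqrt{w_k/w_j}=2^{-(k-j)(q-2)/2}.
$$
So the Gram matrix of $(g_j)_{j\ge1}$ has bounded row sums, and hence a bounded operator norm. Write $P(dx,dy)=\mu(dx)F_x(dy)$, where $F_x$ has total mass $p(x)\le\kappa$. For every finitely supported unit vector $(a_j)_{j\ge0}$, the function $g=\sum_ja_jg_j$ then satisfies
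\begin{equation}\label{bessel}
F_xg^2\le C_0,\qquad C_0=C_0(\alpha,\kappa).
\end{equation}
For $\alpha=2$, take $g_0=1$ and $g_1(y)=y/\sigma$. Then (\ref{bessel}) holds because $\E(\tilde y^2\mid X)\le(\sigma+2)^2$.

In both cases $v(x)=(F_xg_j)_{j\ge0}$. This identity and (\ref{bessel}) are linear in $F_x$. They therefore hold for the mixtures $F_x$ and $F_x'$ that correspond to $\pi$ and $\pi'$. By the Cauchy--Schwarz inequality,
$$
|F_xg-F_x'g|^2\le2(F_xg^2+F_x'g^2)\,H^2(F_x,F_x')\le4C_0H^2(F_x,F_x').
$$
Take the supremum over $(a_j)$ and integrate over $x$. This gives $\|v_\pi-v_{\pi'}\|^2\le4C_0H^2(P_\pi,P_{\pi'})$, and $H^2\le\KL$ finishes the proof.
\end{proof}

The converse uses a many-level version of the rare-outlier construction of \cite{BCL,DLLO}.

\begin{lemma}\label{lem5}
To each Gaussian parameter one can attach a law $P$ of $(X,y)$, with the same $(p,m)$ and satisfying Assumption \ref{as2}, in such a way that
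$$
\KL(P_\pi\|P_{\pi'})\le C_2\|v_\pi-v_{\pi'}\|^2
$$
for all finitely supported priors, where $C_2=C_2(\alpha,\kappa)$. Moreover, there is one probability law $P^0$ such that $(2\kappa)^{-1}\le dP/dP^0\le2\kappa$ for all these $P$.
\end{lemma}

\begin{proof}
First let $\alpha<2$. Put $m_0=0$ and
$$
h_j=\frac{2^j}{6}(m_j-m_{j-1}),\qquad\eta=\Big(\frac9\sigma\Big)^q\le1,\qquad u_j=\frac6\eta\,2^{j(q-1)}\qquad(j\ge1).
$$
By (\ref{bias}) and $|m|\le1$, we have $|h_j|\le1/2$. Given $X$, let
$$
y=\pm u_j\quad\text{with probability}\quad\eta\,2^{-jq}\,\frac{1\pm h_j(X)}2,
$$
and let $y=0$ otherwise. This is possible because $\sum_j2^{-jq}\le1/3$. The conditional mean is $\sum_j6\cdot2^{-j}h_j=m$.

To check the tail, fix $u>0$ and let $j$ be the first index with $u_j>u$. Then
$$
\PP(|y|>u\mid X)\le\frac43\,\eta2^{-jq}=\frac43\Big(\frac{2\sigma}{3u_j}\Big)^\alpha\le\Big(\frac{8\sigma}{9u}\Big)^\alpha.
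$$
If $u\ge\sigma\ge9$, then $|\varepsilon|>u$ implies $|y|>8u/9$. If $u<\sigma$, the required bound is trivial. So Assumption \ref{as2} holds.

Let $P^0$ be the law obtained with $p\equiv1$ and all $h_j\equiv0$. The density $dP/dP^0$ equals $p$ at $y=0$ and $p\pm ph_j$ at $y=\pm u_j$. It has the stated bounds, and so do its mixtures. Put $\delta=p_\pi-p_{\pi'}$ and $\delta_j=(pm_j)_\pi-(pm_j)_{\pi'}$, so that $\delta_0=0$. Using $\KL\le\chi^2$,
$$
\begin{aligned}
\KL(P_\pi\|P_{\pi'})&\le2\kappa\int\Big(\frac{dP_\pi}{dP^0}-\frac{dP_{\pi'}}{dP^0}\Big)^2dP^0
=2\kappa\Big(\|\delta\|^2+\frac\eta{36}\sum_jw_j\|\delta_j-\delta_{j-1}\|^2\Big)\\
&\le2\kappa\Big(\|\delta\|^2+\frac\eta9\sum_jw_j\|\delta_j\|^2\Big)\le2\kappa\,9^{q}\,\|v_\pi-v_{\pi'}\|^2.
\end{aligned}
$$
The second line uses that $w_j$ is decreasing.

For $\alpha=2$, let $y=\pm\sigma/2$ with probability $(1\pm2m(X)/\sigma)/2$, so that $|\varepsilon|\le\sigma$. Let $P^0$ correspond to $p\equiv1$ and $m\equiv0$. The density bounds hold again, and the integral above equals $\|\delta\|^2+4\sigma^{-2}\|\delta_1\|^2$. The conclusion follows.
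\end{proof}

\subsection*{A.3. Proofs of Theorems \ref{thm1} and \ref{thm2} and of Remark \ref{remmom}}
We use the classical minimax theorem (Le Cam (1986)\cite{LC}, Strasser (1985)\cite{St}) in the following form. Suppose that an experiment is dominated, the action space is a compact metric space, and the loss is bounded and continuous in the action. Then the minimax risk over randomized estimators equals the supremum of the Bayes risks over finitely supported priors. The Poisson experiments built on $(X,\tilde y)$ are dominated because $\tilde y$ is an integer. The Gaussian model is dominated by pure noise because $\|v\|<\infty$.

Choose $A\ge1$ with $Ae^{1-A}\le1/(4\kappa)$, and put
$$
C=\max\{2,\ C_1,\ 12B,\ 2AC_2,\ A\log(2\kappa)\}.
$$
Write $r_G=\RG(n/C,\sigma)$, $r_H=\RH(n,\sigma)$ and $D=\diam T(\mathcal F)$. Below we use estimators whose risks are arbitrarily close to these infima, and omit the slack.

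\emph{Step 1: two-point bounds.} Take two parameters whose targets are at distance $D'$, and let $Q,Q'$ be the laws of the data. Every estimator has mean squared error at least $\frac14D'^2\int dQ\wedge dQ'$ at one of them. In the Gaussian model of size $n/C$, any two laws have divergence at most $2Bn/C\le n/6$, and $\int dQ\wedge dQ'\ge\frac12e^{-\KL}$ by \cite[Lemma 2.6]{Ts}. For the laws of Lemma \ref{lem5}, $P^{\otimes n}\ge(2\kappa)^{-n}(P^0)^{\otimes n}$. Hence
\begin{equation}\label{twopoint}
D^2e^{-n/6}\le8r_G^2,\qquad D^2(2\kappa)^{-n}\le4r_H^2.
\end{equation}

\emph{Step 2: upper bounds on $\RH$.} Fix a finitely supported prior on the heavy-tailed model. By Lemmas \ref{lem4} and \ref{lem1}, on its support,
$$
\mathrm{Poi}(n/2,P)\succeq\mathrm{Gau}\big(\sqrt{n/C}\,v\big).
$$
In the Hilbert case, Lemma \ref{lem2} bounds the Bayes mean squared error in $\mathrm{Poi}(n/2,P)$ by $r_G^2$. The posterior mean lies in $\mathcal T$ by convexity. The minimax theorem gives the same bound for the minimax error.

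Given $n$ observations, round the responses and draw a Poisson$(n/2)$ count. If it is at most $n$, use that many observations. Otherwise return a fixed point of $T(\mathcal F)$. The second case has probability at most $(e/4)^{n/2}\le e^{-n/6}$. By (\ref{twopoint}),
$$
r_H^2\le r_G^2+D^2e^{-n/6}\le9r_G^2.
$$

For a general metric, the Gaussian observation carries information at most $Bn/(2C)\le Cn$. Apply Lemma \ref{lem3} and the minimax theorem to $\mathrm{Poi}(Ln/2,P)$, and pass to $Ln$ observations in the same way. We obtain
$$
\RH(Ln,\sigma)\le(2L+1)r_G+\diam(\mathcal T)\sqrt{Cn2^{-L}}+De^{-Ln/12}.
$$
The last term is at most $3r_G$ by (\ref{twopoint}), and $2L+4\le6L$.

\emph{Step 3: upper bounds on $\RG$.} Now let $P$ denote the laws of Lemma \ref{lem5}. A Poisson$(An)$ count is smaller than $n$ with probability at most $(Ae^{1-A})^n\le(4\kappa)^{-n}$. So $\mathrm{Poi}(An,P)$ admits an estimator whose mean squared error is at most
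$$
r_H^2+D^2(4\kappa)^{-n}\le3r_H^2\le(2r_H)^2,
$$
by (\ref{twopoint}). Fix a finitely supported prior on the Gaussian model. By Lemmas \ref{lem5} and \ref{lem1}, on its support,
$$
\mathrm{Gau}\big(\sqrt{Cn}\,v\big)\succeq\mathrm{Poi}(An,P).
$$
In the Hilbert case, Lemma \ref{lem2} and the minimax theorem give $\RG(Cn,\sigma)\le2r_H$.

For a general metric, $\KL(P\|P^0)\le\log(2\kappa)$, so the Poisson observation carries information at most $An\log(2\kappa)\le Cn$. Also, $L$ repetitions of the Gaussian model of size $Cn$ are equivalent to the model of size $CLn$. Lemma \ref{lem3} and the minimax theorem give
$$
\RG(CLn,\sigma)\le(4L+2)r_H+\diam(\mathcal T)\sqrt{Cn2^{-L}}.
$$
This proves both theorems. \qed

\begin{proof}[Proof of Remark \ref{remmom}]
The first inequality follows from Markov's inequality. For the second, let $\varepsilon$ satisfy Assumption \ref{as2}. Put $\tau=\sigma n^{3/\alpha}$ and $b=\E(\psi_\tau(\varepsilon)\mid X)$, so that $|b|\le\tau n^{-3}/(\alpha-1)$. Using an independent coin, let $\varepsilon'=-(n^3-1)b$ with probability $n^{-3}$, and $\varepsilon'=\psi_\tau(\varepsilon)$ otherwise. Then $\E(\varepsilon'\mid X)=0$ and
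$$
\E(|\varepsilon'|^\alpha\mid X)\le\sigma^\alpha\big(1+3\log n+(\alpha-1)^{-\alpha}\big).
$$
The samples with noise $\varepsilon$ and $\varepsilon'$ differ with probability at most $2n^{-2}$. Hence the root mean squared errors of any estimator differ by at most $2\diam(\mathcal T)/n$.
\end{proof}

\subsection*{A.4. Proofs of Theorems \ref{thm3} and \ref{thm4} and of Remark \ref{remsingle}}
By Theorem \ref{thm1}, it suffices to work in the Gaussian model with $t$ replaced by a constant multiple. This replacement affects only the constants below. We take $\mathcal T$ to be the closed convex hull of the targets. Projecting an estimator onto it does not increase the error. In the matrix model, channel $j$ is
$$
Y_j=\Theta_j+(tw_j)^{-1/2}G_j,\qquad\|\Theta_j-\Theta\|_F\le2^{-j},
$$
where $\Theta_j=m_j/\sqrt N$ and the $G_j$ are independent standard Gaussian matrices.

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
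If $t\le rd$, use the zero estimator. Otherwise choose $j\ge1$ with $2^{-j}\asymp(rd/t)^{1/q}$, and let $\widehat\Theta$ be a best rank-$r$ approximation of $Y_j$. The error $E=\widehat\Theta-\Theta$ has rank at most $2r$ and satisfies $\|E\|_F^2\le2\langle Y_j-\Theta,E\rangle$. Hence
\begin{equation}\label{proj}
\|E\|_F\le2\cdot2^{-j}+2\sqrt{2r}\,(tw_j)^{-1/2}\|G_j\|_{\rm op}.
\end{equation}
Since $\E\|G_j\|_{\rm op}^2\lesssim d$ and $rd/(tw_j)\asymp4^{-j}$, the upper bound follows.

For the lower bound, assume $d=d_1$. Let $J\ge0$ be the smallest integer with $t2^{-Jq}\le rd$. Divide the columns into $r$ groups of size at most $2d_2/r$. On each block formed by one row and one group, let $m=\pm2^{-J}$ with an independent fair sign. The matrix has rank at most $r$. Take $m_j=0$ for $j\le J$ and $m_j=m$ for $j>J$. Each sign is observed in independent Gaussian noise, with squared signal-to-noise ratio at most
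$$
\frac2{rd}\,4^{-J}\,t\sum_{j>J}w_j\lesssim1.
$$
The expected posterior variance of each sign is thus bounded below. The Bayes mean squared error is therefore at least of order $4^{-J}\asymp\min\{1,(rd/t)^{2/q}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Put $b=t^2/N\in[1,N]$. Let $L\ge3$ be the smallest integer with $2^{Lq}\ge KLb$, where $K$ is a large constant depending on $\alpha$. Then $2^{Lq}\asymp Lb$ and $L\asymp\log(eb)$. As $1-1/q=1/\alpha$, the claimed rate is of order $L2^{-L}$. Put $\Theta_0=0$ and $\Delta_j=\Theta_j-\Theta_{j-1}$. Then $\Theta=\sum_j\Delta_j$ and $\|\Delta_j\|_F\le3\cdot2^{-j}$.

\emph{Upper bound.} By adding and subtracting independent Gaussian noise, split each channel into two independent copies with half the precision. Denote them by $Y_j=\Theta_j+\xi_j$ and $Y_j'=\Theta_j+\xi_j'$, and let all terms of index $0$ be zero. Put
$$
\widehat Q=\sum_{j,k\ge1,\ j+k\le L}\langle Y_j-Y_{j-1},\,Y_k'-Y_{k-1}'\rangle.
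$$
The bias is at most $9\sum_{j+k>L}2^{-j-k}\lesssim L2^{-L}$. By telescoping,
$$
\widehat Q-\E\widehat Q=\sum_{j=1}^{L-1}\langle\Delta_j,\xi_{L-j}+\xi'_{L-j}\rangle+\sum_{j=1}^{L-1}\langle\xi_j-\xi_{j-1},\xi'_{L-j}\rangle.
$$
The first sum has variance at most of order $1/(tw_L)\le N/(t^2w_L)$. The terms of the second sum are uncorrelated. Each has variance at most $8N/(t^2w_L)$, because $w_jw_{L-j}=w_L$. So the total variance is at most of order $L2^{L(q-2)}/b\asymp L^24^{-L}$.

\emph{Lower bound.} Independently at each of the $N$ entries, draw signs $s_1,\dots,s_{L-1}$, and put
$$
m=\sum_{i<L}2^{-i}s_i,\qquad m_j=\sum_{i\le j,\ i<L}2^{-i}s_i.
$$
Then $|m|\le1$ and (\ref{bias}) holds. Under the first prior, all signs are independent and fair. The second prior is the same except that $s_{L-j}=s_j$ for $j<L/2$. The two means of $\|\Theta\|_F^2$ differ by $\Gamma\ge(L-2)2^{-L}\ge L2^{-L}/3$. Under each prior the standard deviation is at most $N^{-1/2}$, whereas $\Gamma\gtrsim N^{-1/q}$ and $q>2$. For large $N$, the target is therefore within $\Gamma/4$ of its mean with probability at least $7/8$.

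The map from $(\sqrt{w_j}\Delta_j)_j$ to $(\sqrt{w_j}\Theta_j)_j$ is a convolution of norm at most $K_0=\sum_{i\ge0}2^{-i(q-2)/2}$. Hence the data can be simulated from independent observations of the $\Delta_j$ with precisions $K_0^2tw_j$, by applying this map and adding independent noise. In that experiment each sign is observed as $U_j=a_js_j+g_j$, where $g_j$ is standard normal and $a_j^2=K_0^2t2^{-jq}/N$.

For one pair $(j,L-j)$ at one entry, the likelihood ratio of the second mixture to the first is $1+\tanh(a_jU_j)\tanh(a_{L-j}U_{L-j})$. Since $\tanh(a_jU_j)=\E(s_j\mid U_j)$,
$$
\E\tanh^2(a_jU_j)=\E\tanh(a_j^2+a_jg_j)\le a_j^2.
$$
Using $\KL\le\chi^2$ for each pair, the divergence between the two mixtures is at most
$$
N\sum_{j<L/2}a_j^2a_{L-j}^2\le K_0^4Lb\,2^{-Lq}\le K_0^4/K.
$$
For $K$ large, their total variation distance is at most $1/4$. Every estimator then errs by at least $\Gamma/4$ with probability at least $3/8-1/8$ under one of the two priors.
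\end{proof}

\begin{proof}[Proof of Remark \ref{remsingle}]
Consider channel $j$ alone. The constant functions $1/2$ and $1/2+2^{-j}$ admit the same $m_j$, so the risk is at least of order $2^{-j}$. Next compare $m=0$ with $m=\pm a$, where the signs at the entries are independent and fair, and take $m_j=m$. The $\chi^2$-divergence is
$$
\cosh(a^2tw_j/N)^N-1\le\exp\big(a^4t^2w_j^2/(2N)\big)-1.
$$
So the risk is also at least of order $1\wedge\sqrt N/(tw_j)$. For every $j$, the larger of the two bounds is at least $(\sqrt N/t)^{1/(q-1)}=(N/t^2)^{(\alpha-1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $\ell=s\log(ed_1/s)$. The upper bound is trivial if $t\le\ell$. Otherwise choose $j\ge1$ with $2^{-j}\asymp(\ell/t)^{1/q}$. Apply channel $j$ to the orthonormal functions $z_kx_i$, $i\in[d_1]$. By Stein's identity, we observe
$$
\mu_k\theta_k+b_k+(tw_j)^{-1/2}g_k,\qquad\mu_k=\E f_k'(\langle X,\theta_k\rangle)\ge\frac1{2d_2}.
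$$
Here $g_k$ is a standard normal vector, and $\|b_k\|_2\le2^{-j}$ by Bessel's inequality. Keep the $s$ entries of largest absolute value. As in (\ref{proj}), the error is at most
$$
2\cdot2^{-j}+2(tw_j)^{-1/2}\max_{|S|=2s}\|(g_k)_S\|_2.
$$
The maximum has second moment of order at most $\ell$, so the root mean squared error is of order at most $2^{-j}$. Normalizing the estimate multiplies the error bound by at most $2/\mu_k\le4d_2$.

For the lower bound, take $f_k=d_2^{-1}\sin$, which is admissible because $e^{-1/2}\ge1/2$. Let $m^0$ correspond to $\theta_k=e_1$ for all $k$, with all its $m_j$ equal to $m^0$. By the sparse Varshamov--Gilbert bound (see \cite{RWY}), there are $M\ge2$ unit vectors $u\perp e_1$ with at most $s-1$ nonzero entries, at mutual distance at least $1/2$, and with $\log M\gtrsim\ell$. For each of them, replace $\theta_1$ by $\sqrt{1-\epsilon^2}\,e_1+\epsilon u$, and call the resulting function $m$. Then $\Delta=m-m^0$ satisfies $\|\Delta\|_{L_q(\mu)}\lesssim\epsilon$. Take
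$$
m_j=m^0+\Delta\,1\{|\Delta|>2^{-j}\},
$$
which satisfies (\ref{bias}). The divergence from the law under $m^0$ is
$$
\frac t2\int\Delta^2\sum_{j:\,2^{-j}<|\Delta|}w_j\,d\mu\lesssim t\int|\Delta|^q\,d\mu\lesssim t\epsilon^q.
$$
Choose $\epsilon=c\min\{1,(\ell/t)^{1/q}\}$ with $c$ small, so that this divergence is at most $(\log M)/10$. The $M+1$ targets are at mutual distance at least $\epsilon/2$. Fano's method, in the form of \cite[Theorem 2.5]{Ts}, gives a risk of order at least $\epsilon$.
\end{proof}

\end{document}
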